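# The Limits of IDA with Background Knowledge on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and He (2020) showed that non-ancestral background knowledge is equivalent to a set of edge orientations, so that all possible causal effects can be listed locally. We determine how far this extends to independence claims about potential outcomes. We assume a known CPDAG and no hidden variables or selection bias. A DAG satisfies an independence claim if the claim holds in every structural model on that DAG with independent noises.

The equivalence extends to all premises of the do-calculus. It also extends to single-world independences with intervened variables on at most one side, such as ignorability, and it fails for every other shape of single-world claim. For three-variable claims "$U$ and $V$ are unconfounded given $Z$", where $Z$ may be post-treatment, consistency is NP-complete. So is recognizing a possible parental set, even when all implied orientations are supplied and no claim mentions a variable near the treatment. Without conditioning variables, both problems take polynomial time, for any number of worlds.

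Finally, after auxiliary variables are added, one cross-world claim can define any nonempty subset of any Markov equivalence class. Under the Strong Exponential Time Hypothesis, consistency of one two-world claim with a class of $N$ DAGs cannot be decided in time $N^{1-\delta}$ times a polynomial in the input size, for any $\delta>0$.

## 1 INTRODUCTION

Observational data typically determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The IDA algorithm (Maathuis et al., 2009) therefore reports all possible effects of a treatment. It avoids enumerating the equivalence class by listing the possible parental sets of the treatment from its neighborhood in the completed partially directed acyclic graph (CPDAG).

Background knowledge shortens this list. Direct causal information is represented by a maximal partially directed acyclic graph, or maximal PDAG (Meek, 1995a; Perković et al., 2017). Fang and He (2020) gave a local rule for the parental sets in a maximal PDAG, and translated non-ancestral information into direct causal information. They proposed other forms of knowledge as a topic for further study. Fang et al. (2022b) then handled ancestral information through direct causal clauses, with a polynomial-time consistency test and a local rule.

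Many assumptions used in practice are of a different kind. Ignorability, exclusion restrictions and the absence of confounding are statements about interventions or potential outcomes. A non-ancestral claim is the simplest example, since it is the premise under which the do-calculus gives $P(y\mid do(x))=P(y)$. We ask which of these assumptions IDA can absorb in the same way. Assuming no hidden variables or selection bias, we obtain the following results.

- Do-calculus premises and *one-sided* single-world independences can be translated into direct causal information in polynomial time (Theorem 1).
- For *two-sided* claims on three variables, consistency and the recognition of possible parental sets are NP-complete, and no rule of fixed radius exists (Theorem 2).
- Both problems take polynomial time for claims without conditioning variables (Theorem 3). This completes a trichotomy for all shapes of single-world claims (Corollary 1).
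- With auxiliary variables, one cross-world claim can express any CNF formula in the edge orientations. Under the Strong Exponential Time Hypothesis (SETH), the cost of checking consistency is then at least nearly linear in the size of the class (Theorem 4).

The closest lower bounds concern equivalence classes with latent variables. Wang and Zhou (2026) proved that completely orienting a partial ancestral graph from known edge marks is NP-hard. Park and Lee (2026) proved that it is coNP-hard to decide whether a counterfactual event has probability zero throughout such a class. Our bounds concern independence assumptions and CPDAGs, where direct, ancestral and non-ancestral knowledge are all tractable.

On the positive side, it is known that the information from an entire experiment orients edges (Hauser & Bühlmann, 2012), and that the do-calculus can be used in reverse for this purpose (Kocaoglu et al., 2019). Theorem 1 gives an exact translation of each individual premise.

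## 2 PRELIMINARIES

This section fixes the notation and states the known results that we use.

### 2.1 CAUSAL GRAPHICAL MODELS

We write $pa(V,\mathcal G)$ and $an(V,\mathcal G)$ for the parents and ancestors of $V$, where $V$ is its own ancestor. A *sibling* of $V$ is a vertex joined to it by an undirected edge. The graph $\mathcal G-\mathbf T$ is obtained by deleting the vertices in $\mathbf T$, and $\mathcal G_{\underline{\mathbf T}}$ by deleting the edges out of $\mathbf T$.

A *walk* may repeat vertices and edges. It is *open* given $\mathbf Z$ if every collider on it is in $\mathbf Z$ and every interior non-collider is outside $\mathbf Z$. Two distinct vertices outside $\mathbf Z$ are d-connected given $\mathbf Z$ if and only if an open walk joins them (Shachter, 1998).

Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures (Verma & Pearl, 1990). We write $[\mathcal G^*]$ for the class represented by a CPDAG $\mathcal G^*$. The chain components of $\mathcal G^*$ are chordal. The members of $[\mathcal G^*]$ are obtained by orienting these components independently, each without directed cycles or v-structures (Meek, 1995a; Andersson et al., 1997). One can pass from a DAG to its CPDAG, and from a CPDAG to a member, in polynomial time.

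One consequence is used repeatedly. For fixed $\mathbf T$, the DAGs $\mathcal G-\mathbf T$ with $\mathcal G\in[\mathcal G^*]$ share their skeleton and v-structures, so they are Markov equivalent.

### 2.2 INTERPRETING BACKGROUND KNOWLEDGE

A *model* on $\mathcal G$ gives each vertex $V$ a finite state space containing 0 and 1, a noise $\varepsilon_V$, and an equation $V=f_V(pa(V,\mathcal G),\varepsilon_V)$. The noises are mutually independent.

A *world* $w$ assigns values in $\{0,1\}$ to a set $\mathbf T$ of intervened vertices. The potential outcome $V(w)$ is computed from $f_V$ by giving each parent $P$ its assigned value if $P\in\mathbf T$, and the value $P(w)$ otherwise. For $V\in\mathbf T$, this is the natural value of $V$, as in Richardson and Robins (2013).

**Definition 1 (Independence Claim).** An independence claim states that two lists of potential outcomes are independent given a third. A DAG *satisfies* the claim if it holds in every model on that DAG. The claim is *unconditional* if the third list is empty.

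A *single-world* claim has the form $\mathbf A(w)\perp\mathbf B(w)\mid\mathbf Z(w)$, where $\mathbf A,\mathbf B,\mathbf Z$ are disjoint and $\mathbf A,\mathbf B$ are nonempty. The variables $V(w)$ follow a model on $\mathcal G_{\underline{\mathbf T}}$, and every model on that graph arises in this way. Since d-separation is sound and complete for discrete distributions (Meek, 1995b), $\mathcal G$ satisfies the claim if and only if

$$\mathbf Z \text{ d-separates } \mathbf A \text{ from } \mathbf B \text{ in } \mathcal G_{\underline{\mathbf T}}. \tag{1}$$

We therefore denote the claim by $\mathbf A\perp_{\mathbf T}\mathbf B\mid\mathbf Z$. It is *two-sided* if $\mathbf T$ meets both $\mathbf A$ and $\mathbf B$, and *one-sided* otherwise.

Let $\mathbf W,\mathbf X,\mathbf Y,\mathbf Z$ be disjoint. The premises of Rules 1 and 2 of the do-calculus (Pearl, 1995) are the one-sided claims $\mathbf X\perp_{\mathbf W}\mathbf Y\mid\mathbf Z$ and $\mathbf X\perp_{\mathbf W\cup\mathbf X}\mathbf Y\mid\mathbf Z$. Rule 3 deletes $do(\mathbf x)$ from $P(\mathbf y\mid do(\mathbf w),do(\mathbf x),\mathbf z)$, and we call its premise a *deletion claim*. With $\mathcal D=\mathcal G-\mathbf W$, it requires $\mathbf Z$ to d-separate $\mathbf X$ from $\mathbf Y$ once the edges into $\mathbf X\setminus an(\mathbf Z,\mathcal D)$ are removed from $\mathcal D$. Non-ancestral claims are the case $\mathbf W=\mathbf Z=\emptyset$.

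A *direct claim* $U\to V$ asserts that edge. For a set $\mathcal B$ of claims, $[\mathcal G^*,\mathcal B]$ consists of the members of $[\mathcal G^*]$ that satisfy them all. We call $\mathcal B$ *consistent* if this set is nonempty. Two sets of claims are *equivalent* if they select the same members.

### 2.3 CAUSAL INFERENCE

A *possible parental set* of $X$ is a set $pa(X,\mathcal G)$ with $\mathcal G\in[\mathcal G^*,\mathcal B]$. IDA obtains the possible effects of $X$ by adjusting for each such set. For direct claims, Fang and He (2020, Theorem 1) test a candidate by orienting the edges at $X$ in the maximal PDAG. The candidate is possible exactly when this creates no new v-structure at $X$ and no directed triangle through $X$. Their algorithm DIDA applies this test.

We also need their translation of non-ancestral claims.

**Lemma 1 (Fang & He, 2020, Lemma 2).** *Given a CPDAG $\mathcal G^*$ and distinct vertices $X,Y$, there is a set $\mathbf C$ such that, for every $\mathcal G\in[\mathcal G^*]$, we have $X\notin an(Y,\mathcal G)$ if and only if $\mathbf C\subseteq pa(X,\mathcal G)$.*

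This *critical set* is computable in polynomial time (Fang et al., 2022a, Algorithm 2). By the end of Section 2.1, Lemma 1 also applies to ancestry in $\mathcal G-\mathbf T$.

## 3 INCORPORATING ONE-SIDED INFORMATION

We first express every single-world claim in terms of edge orientations. Consider $\mathbf A\perp_{\mathbf T}\mathbf B\mid\mathbf Z$ with $\mathbf T\cap\mathbf Z=\emptyset$. For $P,Q\notin\mathbf T\cup\mathbf Z$, write $P\sim Q$ if $P=Q$ or if $P$ and $Q$ are d-connected given $\mathbf Z$ in $\mathcal G-\mathbf T$. This relation is the same for all $\mathcal G\in[\mathcal G^*]$.

**Definition 2 (Entry).** Let $V\in\mathbf A\cup\mathbf B$. If $V\in\mathbf T$, its entries are its neighbors $P\notin\mathbf T\cup\mathbf Z$, and $\lambda(V,P)$ is the statement $V\to P$. If $V\notin\mathbf T$, its only entry is $V$, and $\lambda(V,V)$ is false.

**Lemma 2.** *Replacing $\mathbf T$ by $\mathbf T\setminus\mathbf Z$ does not change which DAGs satisfy $\mathbf A\perp_{\mathbf T}\mathbf B\mid\mathbf Z$. If $\mathbf T\cap\mathbf Z=\emptyset$, then $\mathcal G\in[\mathcal G^*]$ satisfies the claim if and only if it satisfies*

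$$\lambda(A,P)\ \vee\ \lambda(B,Q) \tag{2}$$

*for all $A\in\mathbf A$ and $B\in\mathbf B$, and all entries $P$ of $A$ and $Q$ of $B$ with $P\sim Q$.*

Deletion claims reduce to non-ancestral claims in a subgraph.

**Lemma 3.** *Let $\mathcal D=\mathcal G-\mathbf W$. The deletion claim for $\mathbf W,\mathbf X,\mathbf Y,\mathbf Z$ fails if and only if some $X\in\mathbf X$ is d-connected to $\mathbf Y$ given $\mathbf Z$ in $\mathcal D$ and belongs to $an(\mathbf Y\cup\mathbf Z,\mathcal D)$.*

**Theorem 1.** *Given a CPDAG and a set of one-sided claims and deletion claims, one can in polynomial time either report that the set is inconsistent or compute an equivalent set of direct claims.*

The three proofs are in Appendix A.1. After the translation, DIDA lists the possible effects locally.

Theorem 1 covers ignorability $Y(x)\perp X\mid\mathbf Z(x)$, its sequential single-world version, and exclusion restrictions. It also covers the assertion that $\mathbf Z$ satisfies the back-door criterion, which is ignorability together with non-ancestral claims.

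**Example 1.** Let $\mathcal G^*$ be the complete undirected graph on $\{X,Y,Z,S\}$, and suppose that $Y(x)\perp X\mid Z(x)$. The entries of $X$ are $Y$ and $S$, and both are related to $Y$ by $\sim$. The claim is therefore equivalent to $\{X\to Y,\ X\to S\}$. Of the eight parental sets of $X$, only $\emptyset$ and $\{Z\}$ remain.

## 4 INCORPORATING TWO-SIDED INFORMATION

In this section we show that one-sidedness cannot be dropped from Theorem 1, and we locate the point at which the problem becomes hard.

### 4.1 A LOWER BOUND FOR UNCONFOUNDEDNESS CLAIMS

For distinct vertices $U,V,Z$, the *unconfoundedness claim* $\mathrm{unc}(U,V\mid Z)$ is

$$U(v)\perp V(u)\mid Z(u,v),\qquad\text{that is,}\qquad U\perp_{\{U,V\}}V\mid Z .$$

It says that $Z$ separates $U$ from $V$ once the edges out of both are removed. Unlike ignorability, it does not say which of the two is the treatment. Without $Z$, it says that $U$ and $V$ have no common cause.

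**Example 2.** Let $\mathcal G^*$ be $L-X-R$, and suppose that $L\perp_{\{L,R\}}R$. This excludes the fork and leaves $L\to X\to R$ and $L\leftarrow X\leftarrow R$. No direct, ancestral or non-ancestral claim about distinct vertices holds in both chains. Hence no set of such claims is equivalent to this one.

With one conditioning variable, the difficulty becomes computational.

**Theorem 2.** *Deciding whether a set of unconfoundedness claims is consistent with a CPDAG is NP-complete. So is deciding whether a given set is a possible parental set.*

*Moreover, fix $r\ge2$. From any 3-CNF formula $\varphi$, one can construct in polynomial time a CPDAG $\mathcal G^*$, vertices $X,Y$, and a set $\mathcal B$ of unconfoundedness claims with the following properties.*

1. *$\mathcal B$ is consistent, and every undirected edge of $\mathcal G^*$ occurs in both directions in $[\mathcal G^*,\mathcal B]$.*
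2. *No claim mentions a vertex within distance $r$ of $X$. The subgraph induced by the vertices within that distance does not depend on $\varphi$.*
3. *In $\mathcal G^*$, the vertex $X$ has no parents and exactly two siblings $S_1,S_2$, which are nonadjacent. Both $\{S_1\}$ and $\{S_2\}$ are possible parental sets. The set $\emptyset$ is possible if and only if $\varphi$ is satisfiable.*
4. *For an explicit Gaussian distribution that is Markov to $\mathcal G^*$, the effect of $X$ on $Y$ is $-1/4$ for the parental sets $\{S_1\}$ and $\{S_2\}$, and $+1/4$ for $\emptyset$.*

The proof is in Appendix A.2. By property 1, the knowledge implies no new orientation, so supplying all implied orientations does not help. Properties 2 and 3 exclude any rule that inspects only a fixed-radius neighborhood of $X$ and the claims that mention it. This conclusion needs no complexity assumption. Property 4 shows that it is NP-hard even to decide whether the effect can be positive.

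### 4.2 UNCONDITIONAL CLAIMS AND A TRICHOTOMY

The conditioning variable in Theorem 2 is necessary, even if claims may involve many worlds.

**Theorem 3.** *Let $\mathcal B$ consist of unconditional independence claims, each involving any number of worlds, together with one-sided, deletion and direct claims. Given a CPDAG, one can decide in polynomial time whether $\mathcal B$ is consistent, and whether a given set is a possible parental set.*

The proof, in Appendix A.3, shows that these claims impose a monotone condition on each parental set. It then solves such conditions by dynamic programming over maximal cliques.

The *shape* of $\mathbf A\perp_{\mathbf T}\mathbf B\mid\mathbf Z$ records the sizes of $\mathbf A,\mathbf B,\mathbf Z,\mathbf T$ and of the intersections of $\mathbf T$ with the other three sets.

**Corollary 1.** *Fix a shape, and consider sets of single-world claims of that shape on arbitrary CPDAGs.*

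| Shape | Is every consistent set equivalent to direct claims? | Consistency and parental-set recognition |
|---|---|---|
| One-sided | Yes | Polynomial time |
| Two-sided, $\mathbf Z=\emptyset$ | No | Polynomial time |
| Two-sided, $\mathbf Z\ne\emptyset$ | No | NP-complete |

*Proof.* The positive entries follow from Theorems 1 and 3, and membership in NP follows from (1). For the negative entries, take Example 2, or the instances of Theorem 2, and pad every claim with isolated vertices until it has the required shape. Padding does not affect (1). If necessary, the conditioning vertex can be placed in $\mathbf T$, by Lemma 2.

For the last row's "No", take $\varphi$ unsatisfiable. Then $[\mathcal G^*,\mathcal B]$ is a nonempty proper subset of $[\mathcal G^*]$ on which no further orientation is constant. □

## 5 INCORPORATING CROSS-WORLD INFORMATION

By Lemma 2, single-world claims are conjunctions of clauses with at most two orientations. Conditional claims that involve several worlds obey no such restriction.

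An *enlargement* of a CPDAG $\mathcal G_0^*$ adds new vertices, and directed edges into new vertices, so that no directed cycle arises and every new edge lies in a v-structure. Comparing skeletons and v-structures shows that an enlargement is a CPDAG. Its members are exactly the members of $[\mathcal G_0^*]$ with the new edges added, so we identify the two classes.

SETH (Impagliazzo & Paturi, 2001) asserts that there is no $\eta>0$ for which $k$-SAT on $n$ variables can be solved in time $O(2^{(1-\eta)n})$ for every $k$.

**Theorem 4.**

1. *Let $\mathcal G_0^*$ be a CPDAG. Let $\varphi$ be a CNF formula with nonempty clauses whose literals are orientations of undirected edges of $\mathcal G_0^*$. In polynomial time, one can construct an enlargement $\mathcal G^*$ and one independence claim that is satisfied by exactly those members that satisfy $\varphi$.*
2. *Consistency of one independence claim involving two worlds is NP-hard, even when every chain component is a star or a single vertex. Under SETH, for no $\delta>0$ can it be decided in time $|[\mathcal G^*]|^{1-\delta}s^{O(1)}$, where $s$ is the input size.*

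The proof is in Appendix A.4. Taking one clause for each unwanted DAG, part 1 shows that one claim, possibly a long one, can define any nonempty subset of the class.

In the instances used for part 2, each member can be checked in polynomial time by evaluating a formula. Under SETH, enumerating the class is therefore essentially optimal for these instances.

## 6 CONCLUDING REMARKS

The translation of Fang and He (2020) extends to all do-calculus premises and, among the shapes of single-world independence, to exactly the one-sided ones. Two-sided claims lose the representation by maximal PDAGs, and one conditioning variable makes them intractable unless P = NP.

Two cases are not classified here. The reduction in Theorem 2 conditions on variables that may be descendants of the intervened pair, so it does not cover claims whose conditioning variables are also asserted to be pre-treatment. Theorem 4 uses claims of unbounded size, and leaves open a classification of fixed cross-world shapes.

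# Supplementary Material

## A PROOFS

### A.1 PROOFS OF LEMMA 2, LEMMA 3 AND THEOREM 1

*Proof of Lemma 2.* On an open walk from $\mathbf A$ to $\mathbf B$, every occurrence of a vertex of $\mathbf Z$ is a collider. Such a walk uses no edge out of $\mathbf Z$, which proves the first assertion.

Now let $\mathbf T\cap\mathbf Z=\emptyset$. The vertices of $\mathbf T$ have no children in $\mathcal G_{\underline{\mathbf T}}$, so none can be interior to an open walk. An open walk from $A$ to $B$ in that graph thus has three parts:

- an edge $A\leftarrow P$ if $A\in\mathbf T$ (otherwise put $P=A$);
- an open walk from $P$ to $Q$ in $\mathcal G-\mathbf T$, possibly of length zero;
- an edge $Q\to B$ if $B\in\mathbf T$ (otherwise put $Q=B$).

Each of $P,Q$ is an endpoint or a non-collider of the whole walk, so it lies outside $\mathbf Z$. Hence $P$ and $Q$ are entries, $P\sim Q$, and both literals in (2) are false.

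Conversely, suppose that $P\sim Q$ and both literals are false. Then the three parts exist. Their concatenation is open, since $P$ and $Q$ are outside $\mathbf Z$ and are not colliders at the junctions. The result follows from (1). □

*Proof of Lemma 3.* Let $\mathbf N=\mathbf X\setminus an(\mathbf Z,\mathcal D)$, and let $\mathcal D'$ be $\mathcal D$ without the edges into $\mathbf N$. We use the following observation. If an open walk contains an edge out of $V$, we can follow directed edges along the walk from $V$ until we reach a collider or an endpoint. So $V$ is an ancestor of $\mathbf Z$ or of the endpoint in that direction.

Suppose that the claim fails. Take an open walk in $\mathcal D'$ from some $X\in\mathbf X$ to $\mathbf Y$. It is also open in $\mathcal D$. If its first edge points into $X$, then $X\notin\mathbf N$. If it points out of $X$, the observation applies. In both cases $X\in an(\mathbf Y\cup\mathbf Z,\mathcal D)$.

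Conversely, let $X$ be as in the lemma. If $X\in\mathbf N$, then $\mathcal D$ has a directed path from $X$ to $\mathbf Y$, and this path avoids $\mathbf Z$. The part starting at its last vertex in $\mathbf N$ is open in $\mathcal D'$.

If $X\notin\mathbf N$, take an open walk in $\mathcal D$ from $X$ to $\mathbf Y$. If it avoids $\mathbf N$, it lies in $\mathcal D'$. Otherwise let $X'$ be the last occurrence of a vertex of $\mathbf N$. The preceding edge cannot point out of $X'$, because $X'$ would then be an ancestor of $\mathbf Z$ or of $X$, and hence of $\mathbf Z$. So that edge points into $X'$. Since $X'\notin\mathbf Z$, the next edge points out of $X'$, and the rest of the walk is open in $\mathcal D'$. In every case the claim fails. □

*Proof of Theorem 1.* For a one-sided claim, at least one literal in each clause (2) is the constant false. Each clause is therefore a direct claim or a contradiction. The clauses are found by polynomially many d-separation tests in any one member of the class.

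For a deletion claim, the set of $X\in\mathbf X$ that are d-connected to $\mathbf Y$ given $\mathbf Z$ in $\mathcal G-\mathbf W$ is the same for all $\mathcal G\in[\mathcal G^*]$. By Lemma 3, the claim says that no such $X$ is an ancestor in $\mathcal G-\mathbf W$ of any vertex of $\mathbf Y\cup\mathbf Z$. Lemma 1 translates each of these conditions into direct claims. □

### A.2 PROOF OF THEOREM 2

#### A.2.1 A Technical Lemma

Let $\mathcal F$ be an undirected forest, regarded as a CPDAG. A *pendant literal* is a statement $L\to Q$, where $L$ is a leaf of $\mathcal F$ and $Q$ is its neighbor. Let $\psi$ be a conjunction of clauses

$$(L_1\to Q_1)\vee(L_2\to Q_2)\vee(L_3\to Q_3)$$

of pendant literals. We use the standard device of encoding a clause by a forbidden directed triangle.

For each clause, add a *gadget* on six new vertices, consisting of an undirected triangle $C_1,C_2,C_3$ and the three edges $C_i-P_i$. Add also three new vertices $Z_i$, called *sinks*, with $P_i\to Z_i\leftarrow Q_i$. With indices modulo 3, impose the six claims

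$$\mathrm{unc}(C_{i-1},P_i\mid C_{i+1}),\qquad \mathrm{unc}(C_i,L_i\mid Z_i),\qquad i=1,2,3. \tag{3}$$

The forest and the gadgets form an undirected chordal graph, and adding the sinks is an enlargement. The result is therefore a CPDAG.

*State $i$* of a gadget is the orientation

$$P_i\to C_i,\qquad C_i\to C_{i\pm1},\qquad C_{i+1}\to C_{i-1},\qquad C_{i\pm1}\to P_{i\pm1}.$$

Each state is acyclic and has no v-structure. Every edge of the gadget takes both directions among the three states.

**Lemma 4.** *A member of the class satisfies all claims (3) if and only if every gadget is in some state $i$ for which the literal $L_i\to Q_i$ of its clause is true.*

*Proof.* We apply Lemma 2. An entry that is a sink gives a literal that is always true, so it can be ignored. A sink outside the conditioning set is never interior to an open walk.

For the first claim in (3), the only remaining entry of $P_i$ is $C_i$. The entries of $C_{i-1}$ are $C_i$ and $P_{i-1}$. Once $C_{i-1}$ is deleted, $P_{i-1}$ is adjacent only to an unconditioned sink, so $P_{i-1}\not\sim C_i$. The claim is thus equivalent to

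$$(C_{i-1}\to C_i)\ \vee\ (P_i\to C_i). \tag{4}$$

For the second claim, the only remaining entry of $L_i$ is $Q_i$. The entries of $C_i$ are $P_i$ and $C_{i\pm1}$. The walk $P_i\to Z_i\leftarrow Q_i$ is open. A walk from $C_{i\pm1}$ that avoids $C_i$ and the unconditioned sinks stays in $\{C_{i\pm1},P_{i\pm1}\}$, so $C_{i\pm1}\not\sim Q_i$. The claim is thus equivalent to

$$(C_i\to P_i)\ \vee\ (L_i\to Q_i). \tag{5}$$

Suppose that (4) holds for all indices. If no $P_i$ points to $C_i$, the triangle is a directed cycle. So $P_i\to C_i$ for some $i$. The absence of v-structures in the gadget forces $C_i\to C_{i\pm1}$, and then $C_{i\pm1}\to P_{i\pm1}$. Condition (4) at index $i-1$ now forces $C_{i+1}\to C_{i-1}$. The gadget is therefore in state $i$.

Conversely, state $i$ satisfies all three conditions (4). It satisfies all three conditions (5) exactly when $L_i\to Q_i$. □

In particular, a member of $[\mathcal F]$ extends to a DAG satisfying the claims if and only if it satisfies $\psi$.

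#### A.2.2 Proof of the Theorem

Both problems are in NP, since one can guess a member of the class and check (1).

For hardness of consistency, represent each variable of a 3-CNF formula $\varphi$ by an isolated edge of $\mathcal F$. Its two orientations are pendant literals, and stand for the variable and its negation. Lemma 4 with $\psi=\varphi$ completes the reduction.

For properties 1–4, let the clauses of $\varphi$ be $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$. Let $\mathcal F$ contain an isolated edge for each variable of $\varphi$, and for each of two new variables $g_j,h_j$ per clause. Add to $\mathcal F$ a path

$$L-\cdots-S_1-X-S_2-\cdots-R$$

with $r+1$ edges on each side of $X$. Every member of the class directs this path away from one source, which can be any vertex of the path. Let $\alpha$ and $\beta$ be the pendant literals at $L$ and $R$. They say that the source is $L$, and that it is $R$, respectively. Apply the construction to

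$$\psi=\bigwedge_j\ (\alpha\vee\ell_{j1}\vee g_j)\wedge(\neg g_j\vee\ell_{j2}\vee h_j)\wedge(\neg h_j\vee\ell_{j3}\vee\beta).$$

Finally, add a parentless vertex $W$ and a vertex $Y$ with parents $S_1,X,S_2,W$. This is an enlargement. It affects no claim, because neither new vertex is an ancestor of an earlier one.

If $\alpha$ holds, setting all $g_j,h_j$ to false satisfies $\psi$, whatever the other variables are. If $\beta$ holds, setting them all to true does the same. So $\psi$ is satisfiable, and every edge of $\mathcal F$ takes both directions among its solutions. In particular, every literal of $\psi$ is true in some solution. By Lemma 4, every gadget then occurs in each of its three states. This proves property 1.

The claims mention only $L$, $R$, the endpoints of the isolated edges, gadget vertices and sinks. All of these are at distance greater than $r$ from $X$. The vertices within distance $r$ are $Y$, $W$ and the interior vertices of the path. This proves property 2.

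The sources $L$ and $R$ give the parental sets $\{S_1\}$ and $\{S_2\}$. The parental set is empty exactly when $X$ is the source, and then $\alpha$ and $\beta$ are false. In that case the three clauses with index $j$ can be satisfied by a choice of $g_j,h_j$ if and only if $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ holds. This proves property 3, and with it the hardness of recognizing parental sets.

For property 4, take a linear Gaussian model on any member of the class. Let the path be a Markov chain with zero means, unit variances, and correlation $1/2$ between neighbors. Put

$$Y=S_1+S_2-\tfrac34X+W+\varepsilon_Y,$$

and set all remaining coefficients and noise variances to one. Then $E[S_2\mid X,S_1]=E[S_1\mid X,S_2]=X/2$, and $W$ is independent of the path. The coefficient of $X$ in the regression of $Y$ is therefore $\frac12-\frac34=-\frac14$ after adjusting for either sibling. Without adjustment it is $1-\frac34=\frac14$. □

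### A.3 PROOF OF THEOREM 3

#### A.3.1 Technical Lemmas

A predicate on vertex sets is *monotone* if it remains true when vertices are added to the set.

**Lemma 5.** *Given a CPDAG and an unconditional claim, one can construct in polynomial time monotone Boolean formulas $\mu_V$, one for each vertex, such that a member $\mathcal G$ satisfies the claim if and only if $\mu_V(pa(V,\mathcal G))$ holds for all $V$.*

*Proof.* For a potential outcome $A(w)$ with intervened set $\mathbf T$, call $an(A,\mathcal G_{\underline{\mathbf T}})$ its *support*. We first show that the claim holds if and only if every support from the first list is disjoint from every support from the second.

Each potential outcome is a function of the noises in its support, so disjointness is sufficient. Conversely, suppose that $V$ lies in the supports of $A(w)$ and $B(w')$, taken from the two lists. Use the state space $\{0,1,2\}$. Let $V=\varepsilon_V$ be uniform on $\{0,2\}$, and let every other vertex be the maximum of its parents, or 0 if it has none. Interventions assign only 0 and 1. Hence the events $A(w)=2$ and $B(w')=2$ both equal the event $\varepsilon_V=2$, and the claim fails.

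Now consider the condition $V\notin an(A,\mathcal G_{\underline{\mathbf T}})$. It is false if $V=A$, and true if $V\in\mathbf T\setminus\{A\}$. Otherwise it says that $V$ is not an ancestor of $A$ in $\mathcal G-(\mathbf T\setminus\{A\})$. By Lemma 1, it then has the form $\mathbf C\subseteq pa(V,\mathcal G)$.

Let $\mu_V$ say that $V$ is outside all supports from the first list, or outside all supports from the second. This is a disjunction of two conjunctions of the conditions just described, so it is monotone. □

The next proof adapts the decomposition by maximal cliques that Wienöbst et al. (2021) use for counting. Its greedy step is the usual one for AND/OR precedence constraints (Möhring et al., 2004).

**Lemma 6.** *Given a CPDAG and monotone Boolean formulas $\mu_V$, one can decide in polynomial time whether some member $\mathcal G$ satisfies $\mu_V(pa(V,\mathcal G))$ for all $V$.*

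*Proof.* Chain components are oriented independently. After substituting the fixed parents $pa(V,\mathcal G^*)$ into $\mu_V$, we may consider one connected chordal graph $\mathcal K$ on $n$ vertices. It has at most $n$ maximal cliques, which can be listed in polynomial time (Blair & Peyton, 1993).

A *block* is either the whole vertex set or a connected component of $\mathcal K-\mathbf M$ for a maximal clique $\mathbf M$. There are at most $n^2+1$ blocks. For a block $\mathbf C$, the set $\partial\mathbf C$ of its neighbors outside $\mathbf C$ is a clique.

Given an ordering of $\mathbf C$, let $p(V)$ consist of the neighbors of $V$ that precede it or lie in $\partial\mathbf C$. Call the ordering *good* if, for every $V\in\mathbf C$, the set $p(V)$ is a clique and satisfies $\mu_V$. The required orientation of $\mathcal K$ exists exactly when the whole vertex set has a good ordering.

We show that $\mathbf C$ has a good ordering if and only if some maximal clique $\mathbf M$ of $\mathcal K$ with $\partial\mathbf C\subsetneq\mathbf M\subseteq\partial\mathbf C\cup\mathbf C$ satisfies the following two conditions.

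(a) The set $\mathbf M\cap\mathbf C$ has an ordering in which, for each of its vertices $V$, the predecessors of $V$ together with $\partial\mathbf C$ satisfy $\mu_V$.

(b) Every connected component of $\mathbf C\setminus\mathbf M$ has a good ordering.

The components in (b) have all their outside neighbors in $\mathbf M$. They are therefore blocks, and they are smaller than $\mathbf C$.

*Sufficiency.* List $\mathbf M\cap\mathbf C$ as in (a), followed by the components in their good orderings. For $V\in\mathbf M\cap\mathbf C$, the set $p(V)$ is the clique described in (a). For any other $V$, it is the same as in the ordering of its own component.

*Necessity.* Take a good ordering, and place $\partial\mathbf C$ before it in any order. Direct the edges on $\partial\mathbf C\cup\mathbf C$ from earlier to later vertices. Every parental set is a clique, so there is no v-structure.

Exactly one vertex $S\in\mathbf C$ has no parent in $\mathbf C$, since a shortest path in $\mathbf C$ between two such vertices would contain a v-structure. Let $U\in\partial\mathbf C$, and let $V$ be its earliest neighbor in $\mathbf C$. A parent of $V$ in $\mathbf C$ would be an earlier neighbor of $U$, because the parents of $V$ form a clique. So $V=S$. Hence $\mathbf Q=\partial\mathbf C\cup\{S\}$ is a clique that is *closed*, meaning that it contains the parents of all its members.

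Suppose that $\mathbf Q$ is not a maximal clique of $\mathcal K$. Every vertex outside $\mathbf Q$ that is adjacent to all of $\mathbf Q$ is a neighbor of $S$, and so lies in $\mathbf C$. Let $V$ be the earliest such vertex. Since $\mathbf Q$ is closed, all its members are parents of $V$. Any further parent would be adjacent to all of $\mathbf Q$ and earlier than $V$, which is impossible. So $\mathbf Q\cup\{V\}$ is again a closed clique. Repeating this step gives a closed maximal clique $\mathbf M$.

Since $\mathbf M$ is closed, the ordering restricted to $\mathbf M\cap\mathbf C$ satisfies (a). Also, every edge between $\mathbf M$ and $\mathbf C\setminus\mathbf M$ points out of $\mathbf M$. Restricting the ordering to a component of $\mathbf C\setminus\mathbf M$ therefore preserves the sets $p(V)$, which gives (b).

*Running time.* To test (a), repeatedly append any unplaced $V\in\mathbf M\cap\mathbf C$ for which $\partial\mathbf C$ and the placed vertices satisfy $\mu_V$. If a valid ordering exists, its first unplaced vertex can always be appended, by monotonicity. So this procedure decides (a). Processing the blocks by increasing size requires $O(n^3)$ such tests. □

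#### A.3.2 Proof of the Theorem

Use Theorem 1 to replace the one-sided and deletion claims by direct claims, stopping if it reports inconsistency. A direct claim $U\to V$ is a monotone condition on $pa(V,\mathcal G)$. Conjoin these conditions with those from Lemma 5, and apply Lemma 6.

To test a candidate set $\mathbf S$ of neighbors of $X$, first add the direct claims $S\to X$ for $S\in\mathbf S$, and $X\to C$ for every other neighbor $C$. □

### A.4 PROOF OF THEOREM 4

The construction uses the fact that a variable takes the same value in two worlds when its parents do. This is the node-merging principle of Shpitser and Pearl (2008). Call the vertices of $\mathcal G_0^*$ *old*. Our worlds intervene only on old vertices.

A pair of worlds $(w,w')$ *probes* the literal $V\to U$ if both intervene on all old neighbors of $V$, neither intervenes on $V$, and their values on these neighbors differ exactly at $U$. Such a pair always exists. If $V\to U$ is true, then $V(w)=V(w')$ in every model.

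*Construction.* Add two parentless vertices $A$ and $B$. For each clause $\bigvee_{i=1}^k(V_i\to U_i)$, choose probes $(w_i,w_i')$ for its literals. Add new vertices $D_1,\dots,D_k$, $E_1,\dots,E_k$ and $L_1,\dots,L_{k-1}$ for this clause. With $L_0=A$ and $L_k=B$, add the edges

$$V_i\to D_i\leftarrow L_{i-1},\qquad D_i\to E_i\leftarrow L_i,\qquad i=1,\dots,k.$$

Both displayed triples are v-structures, so this is an enlargement. The vertices $L_0,\dots,L_k$ have no parents, so each has the same value in all our worlds. Let $\mathbf Z$ list

$$V_i(w_i),\quad V_i(w_i'),\quad D_i(w_i),\quad E_i(w_i')$$

over all clauses and all $i$. The claim is $A\perp B\mid\mathbf Z$.

*A member that satisfies $\varphi$ satisfies the claim.* Fix a model and a value $\mathbf z$ of positive probability. In each clause, choose the index $t$ of a true literal. Then $V_t(w_t)=V_t(w_t')$, and hence $D_t(w_t)=D_t(w_t')$. Divide the noises into three groups:

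- those of the old vertices;
- that of $A$ and, in each clause, those of $D_i$ for $i\le t$ and of $L_i,E_i$ for $1\le i<t$;
- all remaining noises, including that of $B$.

The event $\mathbf Z=\mathbf z$ is a system of equations in the noises. In the equations for $D_i(w_i)$ and $E_i(w_i')$, replace $V_i(w_i)$ and $V_i(w_i')$ by the values that $\mathbf z$ prescribes. In the equation for $E_t(w_t')$, replace $D_t(w_t')$ by the value prescribed for $D_t(w_t)$. These substitutions do not change the event.

Each equation now involves only one group. The equations for old vertices involve the first. Those for $D_i$ with $i\le t$, and for $E_i$ with $i<t$, involve the second. All others involve the third.

The event is thus an intersection of three events, one for each of three independent groups. The groups remain independent after conditioning on it. Since $A$ is a function of the second group and $B$ of the third, the claim holds.

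*A member that violates $\varphi$ violates the claim.* Take a clause in which $U_i\to V_i$ for every $i$. Define a binary model in which each old vertex is the sum of its parents modulo 2. Both $w_i$ and $w_i'$ intervene on all parents of $V_i$, and they differ at exactly one of them. Hence $V_i(w_i)$ and $c_i=V_i(w_i')$ are distinct constants.

In this clause, let $L_0,\dots,L_k$ be independent fair bits, and put

$$D_i=L_{i-1}\cdot\mathbf 1\{V_i=c_i\},\qquad E_i=D_i\oplus L_i .$$

Let all other new vertices be constant. Then $D_i(w_i)=0$, and the only nonconstant members of $\mathbf Z$ are $E_i(w_i')=L_{i-1}\oplus L_i$. These determine $A\oplus B$, and they are unchanged when all of $L_0,\dots,L_k$ are flipped. Given $\mathbf Z$, the variable $A$ is therefore a fair bit that determines $B$, and $B$ is a fair bit too. The claim fails, which proves part 1.

*Two worlds.* Take a CNF formula on $n$ Boolean variables, with no empty clause, and a constant $b\ge1$. Split the variables into $\lceil n/b\rceil$ groups of size $b$, adding unused variables if necessary. For each group $g$, let $\mathcal G_0^*$ contain an undirected star with center $U_g$ and one leaf $V_{g,a}$ for each assignment $a\in\{0,1\}^b$. The permitted orientations of a star are those in which at most one leaf points to the center. Hence

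$$|[\mathcal G_0^*]|=(2^b+1)^{\lceil n/b\rceil}.$$

Replace each clause by the disjunction of the literals $V_{g,a}\to U_g$ for which assigning $a$ to group $g$ makes a literal of that clause true. A satisfying assignment selects one leaf in each star, and so gives a member satisfying the new formula. Conversely, such a member gives a satisfying assignment, in which groups with no selected leaf are set arbitrarily.

Let $w$ set all centers to 0, and let $w'$ set all centers to 1. This one pair probes every literal of the new formula. The construction above therefore gives, in polynomial time, one two-world claim that is consistent exactly when the original formula is satisfiable. This proves NP-hardness.

Finally, suppose that consistency could be decided in time $|[\mathcal G^*]|^{1-\delta}s^{O(1)}$, where we may assume $\delta<1$. Choose $b$ so large that

$$(1-\delta)\,\frac{\log_2(2^b+1)}{b}\le 1-\frac{\delta}{2}.$$

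Since $|[\mathcal G^*]|=|[\mathcal G_0^*]|$, we could then solve $k$-SAT in time $2^{(1-\delta/2)n}n^{O(1)}$ for every fixed $k$. This contradicts SETH. □
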